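\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iprod}[1]{\langle #1 \rangle}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\alg}{\textsc{Alg}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Online Calibration with Imperfect Hints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
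\maketitle

\begin{abstract}
In online linear optimization over a curved set, a hint that is weakly
correlated with the next cost vector lowers the regret from $\sqrt T$ to
$\log T$. We ask whether weak hints can do the same for calibrated
forecasting. Swap regret and Blackwell approachability both reduce to this
problem, and without hints its optimal error grows polynomially faster than
$\sqrt T$.

We show that they can, and we determine the optimal rate. With $m$ outcomes
and noisy hints of advantage $\alpha$, the minimax $\ell_1$ calibration error
against an adaptive adversary is $\Theta_m((\log T/\alpha)^m)$ for small
$\alpha$ and large $T$. For binary outcomes, a guess that is right $51\%$ of
the time makes the optimal error $\Theta(\log^2 T)$. The algorithm is told
neither $\alpha$ nor how to read the hints, and $B$ arbitrary hints add only
$\tilde O_m((B/\alpha)^{m/(m+1)})$ to its error. As a consequence, with good
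hints every approachable convex set in a game with finitely many outcomes is
approached at rate $\mathrm{polylog}(T)/T$.
\end{abstract}

\section{Introduction}

In the sequential calibration problem~\cite{FV98}, an algorithm announces at
each of $T$ time steps a distribution $q_t$ over $m$ outcomes, and then sees an
outcome $y_t$ chosen by an adversary. The forecasts are calibrated if, for each
value $q$, the outcomes on the steps where $q$ was announced are distributed
roughly as $q$. The \emph{calibration error} adds up the discrepancies over all
$q$. Much of online learning reduces to this problem. A player who responds
optimally to calibrated forecasts has small swap regret for any loss
function~\cite{FV97}, and calibrated forecasts give a strategy for every
approachable convex set in a game with vector payoffs~\cite{Blackwell,Perchet}.

This generality is expensive. The classical upper bound on the error is
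$\tilde O(T^{m/(m+1)})$~\cite{FV98,MS10}. Qiao and Valiant~\cite{QV21} showed
that $O(\sqrt T)$ is impossible even for $m=2$, and Dagan et
al.~\cite{Dagan} placed the binary rate between $\Omega(T^{0.54389})$ and
$O(T^{2/3-c})$ for some $c>0$. Recent work narrows this
gap~\cite{DF26,Narrowing} and expresses the optimal exponent through a
combinatorial game~\cite{Exponent}. For approachability, the usual rate
$1/\sqrt T$ also cannot be improved in general~\cite{MP13}.

For online linear optimization, there is a known way around such barriers.
Following Hazan and Megiddo~\cite{HM07}, Dekel et al.~\cite{Dekel} gave the
algorithm a \emph{hint} that has correlation $\alpha$ with the coming cost
vector. They obtained logarithmic regret on strongly convex sets, and showed
that such hints do not help on polytopes. Bhaskara, Cutkosky, Kumar, and
Purohit~\cite{BCKP} made the bound dimension-free and robust: without knowing
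$\alpha$ or the number $B$ of bad hints, their algorithm has regret
$O((1+\sqrt B)\log T/\alpha)$. Curvature is not needed if the algorithm may
instead ask which of two actions will be cheaper~\cite{Queried,Probes}.

All of these results concern regret, which is a one-sided quantity. An algorithm
that gains from a hint at one step can spend the surplus at another.
Calibration has no such surplus. It requires many signed sums, one for each
value ever announced, to stay near zero together, and even fair coin flips
move such a sum by $\sqrt T$. It is therefore unclear whether the power of weak
hints belongs to regret minimization alone or to online learning as a whole.

\paragraph{Formulation.}
Before it forecasts, the algorithm receives a random hint vector $h_t$. In the
simplest case the outcome is a sign $c_t=\pm1$ and the hint is a number in
$[-1,1]$. We call the hint good if $\E[c_th_t]\ge\alpha$, where the expectation
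is conditional on the past and on $c_t$. This is the condition of~\cite{BCKP},
required only in the mean. It holds, for instance, for a guess that is correct
with probability $(1+\alpha)/2$. For $m$ outcomes, we require that each yes/no
question about the outcome be answered with advantage $\alpha$ by some fixed
linear function of the hint. These functions are unknown to the algorithm.
Hints that fail the condition are bad, and may be arbitrary.

\paragraph{Our results.}
We give an algorithm whose calibration error, for every $\alpha>0$, is with
high probability
\[
O_m\!\left(\Big(\frac{\log T}{\alpha}\Big)^{m}
   +\Big(\frac{B\log T}{\alpha}\Big)^{\frac{m}{m+1}}\right),
\]
where $B$ is the number of bad hints (Theorem~\ref{thm:main}). The error is
polylogarithmic when the hints are good. When they are useless, it is within
logarithmic factors of the classical $T^{m/(m+1)}$. The bound does not depend
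on the dimension of the hints.

We then prove that the first term is exactly right. For fixed $m$, small
$\alpha$, and large $T$, the minimax error with good hints is
\[
\Theta_m\!\left(\Big(\frac{\log T}{\alpha}\Big)^{m}\right)
\]
(Theorem~\ref{thm:lb} and Corollary~\ref{cor:minimax}). We also determine which
fixed noisy channels give polylogarithmic error. They are exactly those whose
confusion matrix has rank $m$. Every other channel leaves an error of
$\Omega(\sqrt T)$ (Theorem~\ref{thm:rank}).

Finally, the upper bound passes to the problems that reduce to calibration. One
sequence of forecasts gives polylogarithmic swap regret to all decision makers
at once, and approaches all approachable convex sets at rate
$\mathrm{polylog}(T)/T$, in every norm (Corollary~\ref{cor:universal}). No
curvature is required. In return we need finitely many outcomes and hints that
carry information about all of them, so our theorem does not contain the
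theorem of~\cite{BCKP}.

The closest earlier result on calibration is due to Gupta and
Ramdas~\cite{GR22}. They let a binary forecaster name two nearby forecasts and
score the one closer to the true outcome. Their error is $\eps T+O(1/\eps)$ on
a grid of width $\eps$. In our model the algorithm commits to one forecast, and
the error has no term linear in $T$. Work on calibeating and
recalibration~\cite{FH23,HTY26} also provides external predictions. There they
serve as a benchmark and need not be informative, so the polynomial lower
bounds still apply.

We borrow several ideas. Drawing two candidates and keeping the apparently
better one comes from the work on queried hints~\cite{Queried}. Di Gregorio et
al.~\cite{Probes} do this with noisy answers, and also learn online whether to
trust them. We analyze a single step by letting the adversary move first, as in
Hart's minimax proof of calibration~\cite{Hart}. Our lower bound uses the early
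stopping argument and the sign-preservation game of~\cite{QV21}, with reuse of
cells as in~\cite{Dagan}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $m\ge2$, $T\ge2$, and $L=\ln(mT)$. We write $\Delta_m$ for the set
of distributions on $[m]=\{1,\dots,m\}$, $e_j$ for the $j$th standard basis
vector, and $\|\cdot\|$ for the Euclidean norm.

At time $t$ the adversary, who has seen everything before time $t$, picks an
outcome $y_t\in[m]$ and a distribution on the unit ball of $\R^d$. Let
$\bar h_t$ be the mean of this distribution. A hint $h_t$ is drawn from it and
shown to the algorithm. The algorithm then announces $q_t\in\Delta_m$, possibly
at random, and $y_t$ is revealed. The \emph{residual} of a forecast $q$ and the
\emph{calibration error} at time $t$ are
\[
R_{t,q}=\sum_{s\le t:\;q_s=q}(e_{y_s}-q),
\qquad
\Cal_t=\sum_{q}\|R_{t,q}\|_1 .
\]
The coordinates of a residual sum to zero, and $\Cal_t$ changes by at most $2$
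in one step.

Let $\cS$ be the family of nonempty proper subsets of $[m]$. For $S\in\cS$, let
$\chi_S(y)=1$ if $y\in S$ and $\chi_S(y)=-1$ otherwise. A \emph{decoder} is a
family $u=(u_S)_{S\in\cS}$ of vectors in the unit ball of $\R^d$. Given a
decoder $u$ and a threshold $\alpha\in(0,1]$, step $t$ is \emph{good} if
\[
\chi_S(y_t)\,\iprod{u_S,\bar h_t}\ \ge\ \alpha
\qquad\text{for all } S\in\cS ,
\]
and \emph{bad} otherwise. Let $B_{T,\alpha}(u)$ be the set of bad steps. Only
the mean of a good hint is constrained. The adversary may change the noise at
every step.

Two examples are worth keeping in mind. First, let $m=2$, and let $h_t=\pm1$ be
a guess of the outcome that is correct with probability at least
$(1+\alpha)/2$. Then every step is good for $u_{\{1\}}=1$, $u_{\{2\}}=-1$.
Second, suppose that a classifier outputs the symbol $s\in[d]$ with probability
$Q_{y,s}$ when the outcome is $y$. This is the label shift model~\cite{LWS18},
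here with an adversarial sequence of labels. Encode $s$ as $h_t=e_s$, so that
$\bar h_t$ is row $y_t$ of the \emph{confusion matrix} $Q$. Suppose that $Q$
has rank $m$ and smallest singular value $s_{\min}$, and put
$\alpha=s_{\min}/\sqrt m$. Then $Qu_S=\alpha\chi_S$ has a solution with
$\|u_S\|\le1$, so every step is good.

We will use von Neumann's minimax theorem and Ville's inequality. The latter
says that a nonnegative supermartingale started at $1$ ever reaches $e^x$ with
probability at most $e^{-x}$. We also use $e^x\le1+x+x^2$ for $|x|\le1$.

\section{Calibrated Forecasting with Imperfect Hints}\label{sec:upper}

\begin{theorem}\label{thm:main}
There is a randomized algorithm, given only $m$ and $T$, with the following
guarantee. For every adversary, every decoder $u$, and every $\alpha\in(0,1]$,
with probability at least $1-1/T$,
\[
\Cal_T\ \le\ 32m^3\left[\Big(\frac{60L}{\alpha}\Big)^{m}
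   +8^m\Big(\frac{BL}{\alpha}\Big)^{\frac{m}{m+1}}\right],
\qquad\text{where } B=|B_{T,\alpha}(u)| .
\]
\end{theorem}

The pair $(u,\alpha)$ appears only in the analysis, and $B$ may be random.
Taking $\alpha=1$ and $B\le T$ shows that the error is
$\tilde O_m(T^{m/(m+1)})$ for arbitrary hints.

\paragraph{Outline of the algorithm.}
The classical rate balances two costs. A coarse grid of forecasts suffers
rounding error, and a fine grid has many residuals that each fluctuate. Hints
remove both costs. Suppose that the outcome has law $p$. By letting the hint
influence its choice, the algorithm can make the law of the outcome
\emph{given the forecast} differ from $p$ by a factor $1\pm\Theta(\alpha)$ in
each coordinate. If the grid has this multiplicative spacing, then there is
nothing left to round. Moreover, the law given the forecast $q$ can be placed
slightly to one side of $q$, so that the residual of $q$ drifts back to zero.
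Such a grid has $O_m((L/\alpha)^{m-1})$ points, and the drift holds each
residual to $O_m(L/\alpha)$.

The main procedure $\alg$ implements this without knowing $p$. It solves a
linear program to obtain a random pair of forecasts, and uses the hint to guess
which of the two will raise a potential function less. An inner procedure $\cA$
learns how to read the hints. The run is divided into epochs, and the grid is
refined whenever the potential becomes too large.

An epoch has a parameter $\eps\le1/24$. Put
\[
\eta=\frac{\eps}{4m},\qquad \rho=14\eps,\qquad \theta=\frac1{mT}=e^{-L},
\qquad K=\lfloor L/\eps\rfloor+4 .
\]
The grid $G$ consists of the distributions $q$ with $q(j)\propto e^{-\eps k_j}$,
where $k\in\{0,\dots,K\}^m$ and $\min_jk_j=0$. Since $L/\eps\ge33$, its size
$N$ satisfies
\begin{equation}\label{eq:size}
33^{m-1}\le (L/\eps)^{m-1}\le N\le m\,(2L/\eps)^{m-1}.
\end{equation}
For $q\in G$, fix an index $j_q$ of a largest coordinate of $q$, and let $r_q$
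be the residual of $q$ over the steps of the current epoch. The
\emph{potential} is
\[
\Phi=\sum_{q\in G}\ln W_q(r_q),
\qquad\text{where}\quad
W_q(r)=1+\theta\sum_{j\ne j_q}\cosh(\eta\, r(j)).
\]
If $q$ is announced and the outcome is $y$, then $\Phi$ increases by
$\ln(1+g_q(y))$, where
\[
g_q(y)=\frac{W_q(r_q+e_y-q)}{W_q(r_q)}-1 .
\]
Each coordinate of $r_q$ moves by at most $1$. Hence
$|\ln(1+g_q(y))|\le\eta$ and $|g_q(y)|\le2\eta$. For a pair $q,q'\in G$, define
\[
M_{q,q'}=\frac{g_q+g_{q'}}2,\qquad
D_{q,q'}=\frac{|g_q-g_{q'}|}2,\qquad
S(q,q')=\{y: g_q(y)<g_{q'}(y)\}.
\]
The pair is \emph{admissible} if $q=q'$ or $S(q,q')\in\cS$.
Algorithms~\ref{alg:main} and~\ref{alg:inner} give the two procedures.

\begin{algorithm}[t]
\caption{Forecasting with imperfect hints (Procedure $\alg$)}\label{alg:main}
\begin{algorithmic}
\STATE Set $\eps=1/24$ and start an epoch: set $r_q=0$ for all $q\in G$, and reset $\cA$
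\FOR{$t=1,\dots,T$}
\STATE Find a distribution $\pi_t$ on admissible pairs that minimizes
  $\max_{y}\E_{(q,q')\sim\pi_t}[M_{q,q'}(y)-\rho D_{q,q'}(y)]$
\STATE Get the hint $h_t$, get a decoder $w_t$ from $\cA$, and draw $(q,q')\sim\pi_t$
\IF{$q=q'$}
\STATE Set $q_t=q$
\ELSE
\STATE Set $q_t=q$ with probability $\frac12\big(1+\iprod{w_{t,S(q,q')},h_t}\big)$,
  and $q_t=q'$ otherwise
\ENDIF
\STATE Announce $q_t$ and receive $y_t$
\STATE For $S\in\cS$, set
  $d_{t,S}=\E_{(q,q')\sim\pi_t}\big[D_{q,q'}(y_t)\,\one\{S(q,q')=S\}\big]$
  and send $d_{t,S}\,\chi_S(y_t)\,h_t$ to $\cA$
\STATE Add $e_{y_t}-q_t$ to $r_{q_t}$
\STATE If $\Phi>2NL$, halve $\eps$ and start a new epoch
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Learning a decoder by gradient ascent (Procedure $\cA$)}\label{alg:inner}
\begin{algorithmic}
\STATE On reset, set $w_S=0$ for all $S\in\cS$
\STATE At each step, output the current decoder $w$ and receive vectors $(\nabla_S)_{S\in\cS}$
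\STATE Replace each $w_S$ by the projection of $w_S+\nabla_S$ onto the unit ball
\end{algorithmic}
\end{algorithm}

We first check that the stopping rule limits the error of an epoch, whatever
the hints are.

\begin{lemma}\label{lem:epoch}
At all times in an epoch with parameter $\eps$, we have
$\sum_{q\in G}\|r_q\|_1\le16m^3(2L/\eps)^m$.
\end{lemma}
\begin{proof}
The potential starts at no more than $N/T$ and grows by at most $\eta$ per
step, so $\Phi\le2NL+\eta$ throughout the epoch. For $j\ne j_q$ we have
$W_q(r_q)\ge\frac\theta2e^{\eta|r_q(j)|}$. The coordinates of $r_q$ sum to zero,
and so
\[
\|r_q\|_1\le2\sum_{j\ne j_q}|r_q(j)|
\le\frac{2m}{\eta}\big(\ln W_q(r_q)+L+\ln2\big).
\]
Summing over $q$ and using $L\ge2\ln2$ gives the bound
$\frac{2m}{\eta}\cdot4NL=32m^2NL/\eps$. Now apply~\eqref{eq:size}.
\end{proof}

The next three lemmas show that the linear program has value nearly zero. For
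each $q\in G$, define a \emph{target} $\tilde q$ by
\[
\tilde q(j)=q(j)\big(1-2\eta\sgn r_q(j)\big)\quad(j\ne j_q),
\qquad
\tilde q(j_q)=1-\sum_{j\ne j_q}\tilde q(j).
\]
This is the law that we would like the outcome to have when $q$ is announced.

\begin{lemma}\label{lem:target}
For every $q\in G$, the target $\tilde q$ is a distribution and satisfies:
\begin{enumerate}[nosep]
\item $|\ln(\tilde q(j)/q(j))|\le\eps$ for all $j$.
\item $\E_{y\sim\tilde q}\,g_q(y)\le2\eta^2\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $q(j_q)\ge1/m$, we have
$|\tilde q(j_q)-q(j_q)|\le2\eta\le2m\eta\,q(j_q)$. Thus all the ratios
$\tilde q(j)/q(j)$ are within $2m\eta=\eps/2$ of $1$. This shows that
$\tilde q$ is a distribution and proves the first property.

For the second, let $y\sim\tilde q$ and $j\ne j_q$, and put
$x_j=\one\{y=j\}-q(j)$. As $q(j)\le1/2$,
\[
\E x_j=-2\eta\,q(j)\sgn r_q(j),
\qquad
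\E x_j^2\le\tilde q(j)+q(j)^2\le2q(j).
\]
For $|b|\le1$ we have $\cosh(a+b)\le\cosh a+b\sinh a+b^2\cosh a$. Taking
$a=\eta r_q(j)$ and $b=\eta x_j$ gives
\[
\E\,g_q(y)\le\frac{2\eta^2\theta}{W_q(r_q)}\sum_{j\ne j_q}q(j)
 \Big(\cosh(\eta r_q(j))-|\sinh(\eta r_q(j))|\Big).
\]
The expression in parentheses is at most $1$, and $W_q\ge1$.
\end{proof}

\begin{lemma}\label{lem:hull}
Let $p\in\Delta_m$ have all coordinates at least $\theta$, and let
\[
G_p=\{q\in G:\ |\tilde q(j)/p(j)-1|\le\rho/2\ \text{ for all } j\}.
\]
Then $p$ is a convex combination of the targets $\tilde q$ with $q\in G_p$.
\end{lemma}
\begin{proof}
Suppose not. Then some $f\in\R^m$ has $\iprod{f,\tilde q}>\iprod{f,p}$ for all
$q\in G_p$. By adding a constant to $f$, we may assume that $\iprod{f,p}=0$.
Choose integers $k_j$ such that $-\eps k_j-\ln p(j)$ lies in $[-2\eps,-\eps]$
when $f(j)\ge0$, and in $[\eps,2\eps]$ when $f(j)<0$. Since
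$-L\le\ln p(j)\le0$, any two of the $k_j$ differ by at most $K$. Hence the
distribution $q$ with $q(j)\propto e^{-\eps k_j}$ belongs to $G$.

By the first property in Lemma~\ref{lem:target}, we can write
$\tilde q(j)=p(j)e^{\zeta_j}/Z$, where $|\zeta_j|\le3\eps$ and
$f(j)\zeta_j\le0$ for all $j$, and $Z=\sum_jp(j)e^{\zeta_j}$. The ratios
$\tilde q(j)/p(j)$ therefore lie in $[e^{-6\eps},e^{6\eps}]$. For
$\eps\le1/24$ we have $e^{6\eps}-1\le7\eps=\rho/2$, so $q\in G_p$. However,
\[
Z\iprod{f,\tilde q}=\sum_jp(j)f(j)e^{\zeta_j}\le\sum_jp(j)f(j)=0,
\]
which is a contradiction.
\end{proof}

The following lemma is the heart of the analysis. It shows that a slightly
biased choice between two candidates is as useful as steering every forecast to
its target.

\begin{lemma}\label{lem:value}
At every step $t$ and for every $y\in[m]$,
\[
\E_{(q,q')\sim\pi_t}\big[M_{q,q'}(y)-\rho D_{q,q'}(y)\big]\le1/T .
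\]
\end{lemma}
\begin{proof}
Write $F_{q,q'}=M_{q,q'}-\rho D_{q,q'}$. Since $\rho\le1$, we have
$|F_{q,q'}|\le4\eta$ and $F_{q,q'}\ge\min(g_q,g_{q'})$. If a pair is not
admissible, then one of its members, say $q$, attains this minimum at every
$y$. Replacing the pair by $(q,q)$ does not increase $F$ anywhere. We may
therefore allow all pairs.

By the minimax theorem, it suffices to find for each $p\in\Delta_m$ a
distribution on pairs with $\E_{y\sim p}\E\,F_{q,q'}(y)\le1/T$. Mixing $p$ with
the uniform distribution, with weight $1/T$ on the latter, changes this
expectation by at most $8\eta/T$. It also makes all coordinates at least
$\theta$. As $8\eta/T+2\eta^2\theta\le1/T$, it is enough to achieve the value
$2\eta^2\theta$ when all $p(j)\ge\theta$.

By Lemma~\ref{lem:hull}, $p=\E_{q\sim\lambda}\,\tilde q$ for some distribution
$\lambda$ on $G_p$. Draw $q$ and $q'$ independently from $\lambda$. Fix $y$, and
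put $\xi_q=\tilde q(y)/p(y)-1$. Then $\E\,\xi_q=0$ and $|\xi_q|\le\rho/2$, so
\begin{align*}
\E\big[(1+\xi_q)\,g_q(y)\big]
&=\E\,M_{q,q'}(y)+\tfrac12\,\E\big[(\xi_q-\xi_{q'})(g_q(y)-g_{q'}(y))\big]\\
&\ge\E\,M_{q,q'}(y)-\rho\,\E\,D_{q,q'}(y).
\end{align*}
Multiplying by $p(y)$ and summing over $y$, we get
\[
\E_{y\sim p}\E\,F_{q,q'}(y)\le\E_{q\sim\lambda}\E_{y\sim\tilde q}\,g_q(y)
\le2\eta^2\theta
\]
by Lemma~\ref{lem:target}.
\end{proof}

It remains to show that the hints, as read by $\cA$, supply the bias $\rho$
that the linear program counts on.

\begin{lemma}\label{lem:potential}
Fix $u$ and $\alpha$, and consider an epoch with $15\eps\le\alpha$.
Conditionally on the history before the epoch, with probability at least
$1-1/T^2$ we have $\Phi\le NL+8\eps^2B/\alpha$ throughout the epoch.
\end{lemma}
\begin{proof}
All sums and products over $t$ below run from the start of the epoch to an
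arbitrary time in it. Define
\[
a_t=\E_{\pi_t}M_{q,q'}(y_t),\qquad
d_t=\E_{\pi_t}D_{q,q'}(y_t)=\sum_{S}d_{t,S},\qquad
z_t(w)=\sum_Sd_{t,S}\,\chi_S(y_t)\iprod{w_S,h_t}.
\]
Note that $|z_t(w)|\le d_t\le2\eta$ for every decoder $w$. Also, $a_t$ and the
$d_{t,S}$ are determined by the past and by $y_t$. We compare $\cA$ with the
decoder $\beta u$, where $\beta=15\eps/\alpha\le1$.

First, we have $g_{q'}-g_q=2\chi_SD_{q,q'}$ when $S=S(q,q')$. So given the
past, $y_t$, and $h_t$, the expectation of $g_{q_t}(y_t)$ is $a_t-z_t(w_t)$.
Hence $\prod_t(1+g_{q_t}(y_t))\,e^{-a_t+z_t(w_t)}$ is a supermartingale. Let
$\Phi_0$ be the initial potential. By Ville's inequality, except with
probability $e^{-2L}$, at all times
\begin{equation}\label{eq:one}
\Phi\le\Phi_0+\sum_t\big(a_t-z_t(w_t)\big)+2L .
\end{equation}

Second, we use the standard analysis of projected gradient
steps~\cite{Zinkevich}. With $\nabla_{t,S}=d_{t,S}\chi_S(y_t)h_t$, we have
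\[
2\iprod{\nabla_{t,S},\beta u_S-w_{t,S}}
\le\|w_{t,S}-\beta u_S\|^2-\|w_{t+1,S}-\beta u_S\|^2+d_{t,S}^2 .
\]
Summing over $t$ and $S$, and using $\sum_Sd_{t,S}^2\le d_t^2\le2\eta d_t$, gives
\begin{equation}\label{eq:two}
\sum_tz_t(w_t)\ge\sum_tz_t(\beta u)-2^{m-1}-\eta\sum_td_t .
\end{equation}

Third, let $\bar z_t$ be $z_t(\beta u)$ with $h_t$ replaced by $\bar h_t$. Given
the past and the adversary's choices at time $t$,
\[
\E\,e^{-z_t(\beta u)}\le1-\bar z_t+d_t^2\le e^{-\bar z_t+2\eta d_t}.
\]
By Ville's inequality again, except with probability $e^{-2L}$, at all times
\begin{equation}\label{eq:three}
\sum_tz_t(\beta u)\ge\sum_t(\bar z_t-2\eta d_t)-2L .
\end{equation}

On a good step, $\bar z_t\ge\alpha\beta d_t=15\eps d_t$. On a bad step,
$\bar z_t\ge-\beta d_t\ge15\eps d_t-4\beta\eta$. We now
combine~\eqref{eq:one}--\eqref{eq:three} and use $15\eps-3\eta\ge\rho$:
\[
\Phi\le\Phi_0+\sum_t(a_t-\rho d_t)+2^{m-1}+4L+4\beta\eta B .
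\]
The sum is at most $1$ by Lemma~\ref{lem:value}, and $\Phi_0\le N/T\le N/2$.
By~\eqref{eq:size}, $1+2^{m-1}\le N/10$ and $4L\le NL/8$. So the terms that do
not involve $B$ add up to at most $NL$. Finally,
$4\beta\eta=15\eps^2/(m\alpha)\le8\eps^2/\alpha$, and the total failure
probability is at most $2e^{-2L}\le1/T^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $T$ epochs. So with probability at least $1-1/T$, the
conclusion of Lemma~\ref{lem:potential} holds in all epochs with
$15\eps\le\alpha$. Since $NL\ge L^m/\eps^{m-1}$, the stopping rule is then never
triggered in an epoch with
\[
\eps\le\eps^*:=\min\left\{\frac{\alpha}{15},\
  \Big(\frac{\alpha L^m}{8B}\Big)^{\frac1{m+1}}\right\}.
\]
The first epoch has $\eps=1/24\ge\eps^*/2$, so every epoch has
$\eps\ge\eps^*/2$. By the triangle inequality, $\Cal_T$ is at most the sum of
the errors of the epochs. The bounds of Lemma~\ref{lem:epoch} grow
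geometrically, and hence $\Cal_T\le32m^3(4L/\eps^*)^m$. The theorem follows
because $4L/\eps^*\le\max\{60L/\alpha,\ 8(BL/\alpha)^{1/(m+1)}\}$.
\end{proof}

\paragraph{Remark.}
Each step solves a linear program with $N^2+1$ variables and $m+1$ constraints
besides nonnegativity, and spends $O_m(d)$ further time on the hint. For fixed
$m$ and good hints, the program has size polynomial in $(\log T)/\alpha$.

\subsection{Improving swap regret and approachability bounds}

The standard reductions from regret and approachability to
calibration~\cite{FV97,Perchet} lose nothing, so they carry
Theorem~\ref{thm:main} over unchanged.

\begin{corollary}\label{cor:universal}
Let $\mathcal E$ be the bound of Theorem~\ref{thm:main}. With probability at
least $1-1/T$, the forecasts of $\alg$ have the following properties
simultaneously for all action sets $\mathcal X$, losses, and games.
\begin{enumerate}
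\item Let $\ell:\mathcal X\times[m]\to[0,1]$, and let $x(q)$ minimize
$\E_{y\sim q}\,\ell(x,y)$. Then the actions $x_t=x(q_t)$ satisfy
\[
\sum_{t=1}^T\big(\ell(x_t,y_t)-\ell(\phi(x_t),y_t)\big)\le\mathcal E
\qquad\text{for all }\phi:\mathcal X\to\mathcal X .
\]
\item Let $\psi$ map $\mathcal X\times[m]$ into the unit ball of a normed space.
Let $\mathcal Z$ be a convex set that satisfies Blackwell's condition: for each
$q\in\Delta_m$ there is an $x(q)\in\mathcal X$ with
$\E_{y\sim q}\,\psi(x(q),y)\in\mathcal Z$. Then the actions $x_t=x(q_t)$ satisfy
\[
\operatorname{dist}\Big(\frac1T\sum_{t=1}^T\psi(x_t,y_t),\ \mathcal Z\Big)
\le\frac{\mathcal E}{T}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Let $f(q,y)$ take values in the unit ball of a normed space. Then
\[
\sum_tf(q_t,y_t)-\sum_t\E_{y\sim q_t}f(q_t,y)=\sum_q\sum_jR_{T,q}(j)\,f(q,j),
\]
and the right side has norm at most $\Cal_T$. For the first part, take
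$f(q,y)=\ell(x(q),y)-\ell(\phi(x(q)),y)$, whose mean under $q$ is at most zero.
For the second part, take $f(q,y)=\psi(x(q),y)$, whose mean under $q$ lies in
the convex set $\mathcal Z$.
\end{proof}

In a finite game, $\mathcal X$ is the set of mixed actions, and Blackwell's
condition characterizes the approachable closed convex sets~\cite{Blackwell}.
The first part includes online linear optimization over any compact set, such
as a polytope, when the cost vectors come from a finite set.

\section{Lower Bounds}\label{sec:lbs}

We now show that the first term in Theorem~\ref{thm:main} is optimal, that the
hints must distinguish all the outcomes, and that bad hints have a polynomial
cost. We start with a version of the early stopping argument of~\cite{QV21}. It
says that the adversary only needs to make the error large once.

\begin{lemma}\label{lem:stop}
At any time $t\le T$, there is an outcome $j$ such that playing $j$ at all
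later steps guarantees $\Cal_T\ge\Cal_t/m$.
\end{lemma}
\begin{proof}
The coordinates of each residual sum to zero, so
$\Cal_t=2\sum_j\sum_q\max(R_{t,q}(j),0)$. Choose the $j$ with the largest inner
sum. While $j$ is being played, the $j$th coordinate of a residual never
decreases.
\end{proof}

\subsection{Good hints are noisy}

Our main lower bound holds for every hint channel with bounded likelihood
ratios, even if the algorithm knows the channel and the adversary's strategy.

\begin{theorem}\label{thm:lb}
Fix $m\ge2$ and $\gamma>0$. Suppose that $h_t$ is drawn from $Q_{y_t}$, where
the distributions $Q_1,\dots,Q_m$ satisfy $Q_i(A)\le e^\gamma Q_j(A)$ for all
$i,j$ and all events $A$. There is an adaptive choice of outcomes against which
every algorithm has
\[
\Cal_T\ \ge\ \frac1{10m}\left\lfloor\frac{\ln T}{40\gamma}\right\rfloor^{m}
\]
with probability $1-o(1)$ as $T\to\infty$, uniformly over algorithms.
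\end{theorem}

Let $n=\lfloor\ln T/(40\gamma)\rfloor$. The $m$ factors of $n$ have three
sources. First, the adversary can create an error of size $n$ near any chosen
forecast, by waiting for an unlucky run. Second, it can do so at $\Omega(n)$
different scales of the first coordinate, in an order that prevents the
algorithm from repairing the errors. Third, each of $m-2$ further coordinates
takes $n$ values, which the algorithm is forced to copy into its forecasts.
This gives $n^{m-2}$ separate copies of the construction.

The order of the scales comes from a form of the sign-preservation
game~\cite{QV21,Dagan}. A \emph{move} names a position in a linearly ordered
set, and an opponent answers with a sign. A move at $k$ with answer $+$
\emph{survives} if all later moves are at positions above $k$. A move with
answer $-$ survives if all later moves are below $k$. Surviving moves are
necessarily at distinct positions. We can afford a very large number of moves,
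and then a constant fraction of the positions can be won.

\begin{lemma}\label{lem:game}
For every integer $a\ge1$, there is a strategy on $(2a-1)^2$ positions that
makes at most $16^a$ moves and ends with at least $a^2$ surviving moves,
whatever the answers are.
\end{lemma}
\begin{proof}
For $i,j\ge0$, we construct a strategy $P(i,j)$ that works on any set of at
least $i+j-1$ positions. It makes at most $2^{i+j}-1$ moves, and ends with $i$
surviving pluses or $j$ surviving minuses. If $i=0$ or $j=0$, it makes no move.
Otherwise let $k$ be the lowest position, and run $P(i,j-1)$ on the other
positions. If this gives $i$ pluses, stop. If not, it gives $j-1$ minuses, and
these survive a move at $k$. Make that move. If the answer is $-$, stop. If the
answer is $+$, run $P(i-1,j)$ on the other positions. The plus at $k$ survives
this run, so we again end with $i$ pluses or $j$ minuses. The number of moves
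is at most $2(2^{i+j-1}-1)+1$.

Next we compose the strategy with itself, as in~\cite{QV21}. Split the
positions into $2a-1$ consecutive blocks of size $2a-1$, and play $P(a,a)$ on
the blocks. To make a move at a block, play $P(a,a)$ inside it. This produces
$a$ surviving moves with a common sign, which we take as the answer for the
block. If the move at the block survives, then so do these $a$ moves. In total
there are at most $4^a\cdot4^a$ moves and at least $a^2$ survivors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Asymptotic notation refers to $T\to\infty$ with $m$ and $\gamma$ fixed, and we
assume that $T$ is large. The adversary draws $y_t$ from a distribution $p_t$
that is determined by the past. Let $\cF_t$ contain the past, the hint $h_t$,
and the forecast $q_t$. Let $\mu_t$ be the law of $y_t$ given $\cF_t$. By Bayes'
rule,
\begin{equation}\label{eq:bayes}
e^{-\gamma}p_t(j)\le\mu_t(j)\le e^{\gamma}p_t(j)\qquad\text{for all } j .
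\end{equation}
This is the only property of the hints that we use. Conditional expectations of
single steps below are taken given $\cF_t$.

\medskip\noindent\emph{The adversary.}
For an integer $k$, let $v_k=e^{4\gamma k}$ and
$I_k=[e^{-2\gamma}v_k,\,e^{2\gamma}v_k)$. These intervals are disjoint. Choose
sets $\cK_1,\cK_2$ of $n$ consecutive integers each, such that
\[
T^{-0.4}\le v_k\le T^{-0.3}\quad(k\in\cK_1),
\qquad
T^{-0.2}\le v_k\le T^{-0.1}\quad(k\in\cK_2).
\]
For $\bk=(k_1,\dots,k_{m-1})\in\cK_1\times\cK_2^{m-2}$, let $p^\bk$ give mass
$v_{k_j}$ to each $j<m$ and the remaining mass to $m$. Define the \emph{cell}
$\cC_\bk$ and its signed error by
\[
\cC_\bk=\{q\in\Delta_m:\ q(j)\in I_{k_j}\text{ for all } j<m\},
\qquad
X_\bk(t)=\sum_{s\le t:\;q_s\in\cC_\bk}\big(\one\{y_s=1\}-q_s(1)\big).
\]
The cells are disjoint, so $\Cal_t\ge\sum_\bk|X_\bk(t)|$.

A \emph{phase} at $\bk$ draws outcomes from $p^\bk$ until $|X_\bk|\ge n$. It has
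length zero if this already holds. The sign of the phase is the sign of $X_\bk$
at its end. The adversary goes through the $n^{m-2}$ values of
$(k_2,\dots,k_{m-1})$, and devotes one \emph{stage} to each. (For $m=2$ there is
a single stage.) In a stage it plays the strategy of Lemma~\ref{lem:game} with
$a=\lfloor\sqrt n/2\rfloor$ on positions $k_1\in\cK_1$. Each move is a phase,
and the answer is the sign of the phase. The number of phases is at most
$n^{m-2}16^a=T^{o(1)}$.

Let $H=n^m/10$. Let $\tau$ be the first time $t$ at which $\Cal_t\ge H$, or all
stages are complete, or $t=T$. At time $\tau$ the adversary abandons the
schedule and applies Lemma~\ref{lem:stop}. It therefore suffices to show that
$\Cal_\tau\ge H$ with probability $1-o(1)$. From now on, we count only steps
$t\le\tau$. For these steps, $\Cal_t\le H+2=T^{o(1)}$.

\medskip\noindent\emph{Claim 1. In a phase at $\bk$, for each $j<m$, the
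expected number of steps with $q_t(j)\notin I_{k_j}$ is at most
$T^{o(1)}/v_{k_j}$.}

Condition on the history before the phase, and write $v=v_{k_j}$. Consider
\[
Y(t)=\sum_{s\le t:\;q_s(j)\ge e^{2\gamma}v}\big(q_s(j)-\one\{y_s=j\}\big).
\]
This is a signed sum of coordinates of distinct residuals, so
$|Y(t)|\le\Cal_t\le H+2$. By~\eqref{eq:bayes}, each step of the phase with
$q_t(j)\ge e^{2\gamma}v$ increases $Y$ by at least $(e^{2\gamma}-e^\gamma)v$ in
conditional expectation. The other steps leave $Y$ unchanged. So the expected
number of such steps is at most $2(H+2)/((e^{2\gamma}-e^\gamma)v)$. The steps
with $q_t(j)<e^{-2\gamma}v$ are handled in the same way, with a drift of at
least $(e^{-\gamma}-e^{-2\gamma})v$ in the opposite direction.

\medskip\noindent\emph{Claim 2. In a phase at $\bk$, the expected number of
steps with $q_t\in\cC_\bk$ is $O(T^{0.7})$.}

Let $\lambda=6\gamma$, and note that
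$\kappa:=e^\lambda-1-\lambda e^{\lambda/2}
=e^{\lambda/2}(2\sinh(\lambda/2)-\lambda)$ is positive. On a step with
$q_t\in\cC_\bk$, write $\mu=\mu_t(1)$ and $x=\one\{y_t=1\}-q_t(1)$.
By~\eqref{eq:bayes}, we have $q_t(1)\le e^{3\gamma}\mu=e^{\lambda/2}\mu$ and
$e^{-\gamma}T^{-0.4}\le\mu\le e^\gamma T^{-0.3}$. Hence
\[
\ln\E\,e^{\lambda x}=\ln\big(1+\mu(e^\lambda-1)\big)-\lambda q_t(1)
\ge\kappa\mu-O(\mu^2)=\Omega(T^{-0.4}).
\]
Before every step of the phase, $|X_\bk|<n$. So each step with $q_t\in\cC_\bk$
increases $e^{\lambda X_\bk}$ by $\Omega(e^{-\lambda n}T^{-0.4})$ in conditional
expectation, and the other steps leave it unchanged. Its total increase over
the phase is at most $e^{\lambda(n+1)}$. The expected number of such steps is
therefore $O(e^{2\lambda n}T^{0.4})$. The claim follows because
$e^{2\lambda n}=e^{12\gamma n}\le T^{0.3}$.

\medskip
Summing Claims 1 and 2 over all phases gives $\E\,\tau\le T^{0.7+o(1)}$. By
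Markov's inequality, $\tau<T$ with probability $1-o(1)$.

\medskip\noindent\emph{Claim 3. With probability $1-o(1)$, the following holds
for every completed phase. If it is at $\bk$ and has sign $\sigma$, then
$\sigma X_\bk\ge n/2$ for as long as its stage lasts and its move survives.}

Consider a later step in this period. If $q_t\notin\cC_\bk$, then $X_\bk$ does
not change. Otherwise write $q=q_t(1)\in I_{k_1}$, $\mu=\mu_t(1)$, and
$x=\one\{y_t=1\}-q$. If $\sigma=+1$, then $p_t(1)\ge v_{k_1+1}$. So
$\mu\ge e^\gamma q$ by~\eqref{eq:bayes}, and
\[
\E\,e^{-\gamma x}\le\exp\big(\gamma q-\mu(1-e^{-\gamma})\big)
\le\exp\big(q(\gamma+1-e^\gamma)\big)\le1 .
\]
If $\sigma=-1$, then $p_t(1)\le v_{k_1-1}$. So $\mu\le e^{-\gamma}q$, and
\[
\E\,e^{\gamma x}\le\exp\big(\mu(e^\gamma-1)-\gamma q\big)
\le\exp\big(q(1-e^{-\gamma}-\gamma)\big)\le1 .
\]
Thus $e^{-\sigma\gamma X_\bk}$ is a supermartingale during this period, which
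ends at a stopping time. The period starts with $\sigma X_\bk\ge n$. By Ville's
inequality, $\sigma X_\bk$ falls below $n/2$ with probability at most
$e^{-\gamma n/2}=O(T^{-1/80})$. A union bound over the $T^{o(1)}$ phases proves
the claim.

\medskip
Call a step \emph{stray} if $q_t$ lies in a cell that belongs to a stage other
than the current one.

\medskip\noindent\emph{Claim 4. With probability $1-o(1)$, the sum of
$|\one\{y_t=1\}-q_t(1)|$ over all stray steps is at most $1$.}

On a stray step of a phase at $\bk$, we have $q_t(j)\notin I_{k_j}$ for some
$2\le j<m$. Since $v_{k_j}\ge T^{-0.2}$, Claim 1 bounds the expected total number
of stray steps by $T^{0.2+o(1)}$. On each of them, the conditional expectation
of $|\one\{y_t=1\}-q_t(1)|$ is at most $\mu_t(1)+q_t(1)=O(T^{-0.3})$. So the sum
has expectation at most $T^{-0.1+o(1)}$, and Markov's inequality applies.

\medskip
To finish, suppose that $\tau<T$ and that the conclusions of Claims 3 and 4
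hold. Then either $\Cal_\tau\ge H$, or all stages are complete. In the second
case, Lemma~\ref{lem:game} and Claim 3 show that each stage ends with
$|X_\bk|\ge n/2$ in at least $a^2$ of its own cells. After the stage, these
quantities change only on stray steps. Therefore
\[
\Cal_\tau\ \ge\ n^{m-2}\cdot a^2\cdot\frac n2-1
\ =\ \Big(\frac18-o(1)\Big)n^m\ \ge\ H. \qedhere
\]
\end{proof}

Let $\mathcal V_m(T,\alpha)$ be the minimax value of $\E\,\Cal_T$ when the hints
may have any dimension, and all steps are good at threshold $\alpha$ for some
fixed decoder.

\begin{corollary}\label{cor:minimax}
For each $m\ge2$ there are constants $c_m,C_m>0$ such that for every
$0<\alpha\le1/(2m)$ and all $T\ge T_0(m,\alpha)$,
\[
c_m\Big(\frac{\ln T}{\alpha}\Big)^m\ \le\ \mathcal V_m(T,\alpha)\ \le\
C_m\Big(\frac{\ln T}{\alpha}\Big)^m .
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} with $B=0$. The failure
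event contributes at most $2$ to the expectation, since $\Cal_T\le2T$.

For the lower bound, let $h_t=\xi/\sqrt m$. Here $\xi\in\{\pm1\}^m$ has
independent coordinates, coordinate $y_t$ has mean $m\alpha$, and the others
have mean zero. Then $\bar h_t=\alpha\sqrt m\,e_{y_t}$, so every step is good for
$u_S=\chi_S/\sqrt m$. The likelihood ratios are at most
$(1+m\alpha)/(1-m\alpha)\le e^{3m\alpha}$. Apply Theorem~\ref{thm:lb} with
$\gamma=3m\alpha$.
\end{proof}

\subsection{The confusion matrix has low rank}

Our definition of a good hint involves every subset of the outcomes. For a
fixed channel, this requirement cannot be weakened.

\begin{theorem}\label{thm:rank}
Suppose that the hints are generated by a fixed confusion matrix $Q$, as in
Section~\ref{sec:prelim}. If $Q$ has rank $m$, then the minimax expected
calibration error is $O(\log^mT)$, and it is $\Theta(\log^mT)$ if in addition
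all entries of $Q$ are positive. If $Q$ has rank less than $m$, then it is
$\Omega(\sqrt T)$. The constants depend on $Q$.
\end{theorem}
\begin{proof}
The statements for rank $m$ follow from Theorems~\ref{thm:main}
and~\ref{thm:lb}. If the rank is smaller, choose $f\in\R^m$ with
$\|f\|_\infty=1$ and $f^\top Q=0$. The rows of $Q$ sum to $1$, so
$\sum_jf(j)=0$. Let the outcomes be independent and uniform. Given the past, a
hint symbol $s$, and the forecast, the mean of $f(y_t)$ is proportional to
$\sum_jf(j)Q_{j,s}=0$.

Let $b_t=1$ if $\iprod{f,q_t}\ge0$, and $b_t=-1$ otherwise. For either
$\sigma\in\{\pm1\}$, the number $\sigma-b_t$ is a function of $q_t$, and
$(\sigma-b_t)\iprod{f,q_t}\le0$. Hence
\[
2\,\Cal_T\ \ge\ \sum_t(\sigma-b_t)\iprod{f,e_{y_t}-q_t}
\ \ge\ \sigma\sum_tf(y_t)-\sum_tb_tf(y_t).
\]
The last sum has mean zero. Choosing the better $\sigma$ gives
$2\,\E\,\Cal_T\ge\E|\sum_tf(y_t)|$, which is $\Omega(\sqrt T)$ by the central
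limit theorem.
\end{proof}

\subsection{Bad hints come first}

\begin{proposition}\label{prop:bad}
Let $\mathcal U_m(B)$ be the minimax expected calibration error over $B$ steps
without hints. For $B\le T$ and $\alpha\le1/\sqrt m$, an adversary with at most
$B$ bad steps can force any algorithm to have
$\E\,\Cal_T\ge\mathcal U_m(B)/m$.
\end{proposition}
\begin{proof}
For the first $B$ steps, set $h_t=0$ and choose the outcomes as in the game
without hints. Then apply Lemma~\ref{lem:stop}, giving the hint $h_t=e_{y_t}$ at
each remaining step. These steps are good for $u_S=\chi_S/\sqrt m$.
\end{proof}

For binary outcomes, $\mathcal U_2(B)=\Omega(B^{0.54389})$~\cite{Dagan}. So the
dependence on $B$ must be polynomial, and worse than the $\sqrt B$ that suffices
for linear optimization~\cite{BCKP}. We do not claim that the exponent
$m/(m+1)$ in Theorem~\ref{thm:main} is optimal. For $m=2$ and $B=T$, it is known
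not to be~\cite{Dagan}.

\section{Conclusions}

Weak hints reduce the optimal calibration error from polynomial to
$\Theta_m((\log T/\alpha)^m)$, and one algorithm attains this rate while
tolerating bad hints. Through calibration, a polylogarithmic bound follows for
swap regret and approachability with finitely many outcomes. The benefit of weak
hints is thus not tied to curvature or to one-sided objectives. The optimal
dependence on $B$ remains open. So does the exact power of $\log T$ for oblivious
adversaries, and for confusion matrices with zero entries.

\end{document}
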